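# A short proof of quasi-optimality for sketched minimal residual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balabanov and Nouy showed that a minimal residual approximation of a parameter-dependent system, taken from a fixed subspace or from a dictionary, nearly keeps its quasi-optimality constants when it is computed from a small random sketch. The difficulty of their result lies in the subspace embedding theorems that it invokes. We give a short proof that includes these theorems, for Gaussian, Rademacher and subsampled randomized Hadamard sketches. For the first two, one random test vector replaces the usual net. For the third, a rank-one inequality obtained by expanding a power replaces both the trace inequalities of Lieb or Golden–Thompson and the reduction to independent sampling. The proof covers real and complex problems, and the sketch sizes it requires are smaller than the original ones.

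## 1. Introduction

Let

$$A(\mu)u(\mu)=b(\mu),\qquad \mu\in\mathcal P, \tag{1}$$

be a large linear system that has to be solved for many values of the parameter $\mu$. Model order reduction prepares offline a basis, or a dictionary of $K$ vectors, and approximates $u(\mu)$ online by a combination of $r$ of these vectors. Minimal residual (minres) methods choose the combination whose residual is smallest.

In [1], Balabanov and Nouy minimize instead a random projection of the residual, called its sketch. Their main result states that, with high probability and for all $\mu$ at once, this changes the quasi-optimality constant by a factor of at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$. The size of the sketch does not depend on the conditioning of $A(\mu)$, and depends on $K$ and on the failure probability only through their logarithms. The result consists of Propositions 3.2, 3.3, 4.4 and 4.5 of [1], together with the a priori sizes in Sections 3.2, 4.3 and 4.4 there. The propositions take a few lines. The sizes rest on the embedding bounds of [2, Propositions 3.7 and 3.9].

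Such embeddings have been used for least squares since the work of Sarlós [3]; see [4] for a survey and [5] for sparse problems. For matrices with independent entries, the standard proof constructs a net of the sphere, bounds its size, applies a scalar tail bound at each point, and passes from the net to the sphere [4]. Other proofs use Gaussian comparison and concentration [6], which give sharper constants for Gaussian matrices, or the variational principle for entropy [7, 8].

The subsampled randomized Hadamard transform (SRHT), which originates in [9] and is the sketch used in the experiments of [1], is harder to analyze. Tropp's proof [10] relies on three results:

- Ledoux's concentration inequality for convex functions;
- the comparison between sampling with and without replacement [11, 12];
- the matrix Chernoff inequality, derived from Lieb's concavity theorem [13].

The first can be replaced by the estimate for quadratic forms in [14], and Lieb's theorem by the Golden–Thompson inequality as in [15]. This is the simplest earlier route to the constants of [2] that we know. Exchangeable pairs [16] avoid both trace inequalities and cover sampling without replacement, but lead to larger constants. Recent bounds for a transform with two Hadamard factors [17] concern a different distribution.

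### 1.1 Contributions and outline

We prove the main result of [1], stated below as Theorem 3.3, without quoting any embedding or concentration theorem. The prerequisites are the inequalities of Markov, Jensen and Cauchy–Schwarz, Fubini's theorem, Gaussian integrals, and the spectral and min-max theorems for Hermitian matrices.

The principal simplification concerns the SRHT. We prove in one paragraph that, for a Hermitian matrix $B$,

$$z^{\mathrm H}e^{B+tzz^{\mathrm H}}z\le e^t\,z^{\mathrm H}e^Bz\qquad(\|z\|\le1,\ t\ge0).$$

This inequality lets us remove one row from the sample. The outcome is a scalar differential inequality that controls both ends of the spectrum, directly for sampling without replacement.

For Gaussian and Rademacher matrices the gain is more modest. The steps involving the net are replaced by one application of Fubini's theorem.

The deterministic part of the argument is that of [1], and the scalar tail bounds are classical. We include their proofs so that the whole argument can be checked here. The separate results of [1] on widths, numerical stability, a posteriori certification and post-processing are not treated.

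Section 2 fixes the notation and Section 3 states the main result. Section 4 presents the probabilistic estimates. All proofs are collected in the appendix.

## 2. Preliminaries

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The matrix $A(\mu)$ maps $U=\mathbb K^n$ to $U'=\mathbb K^n$. Given a Hermitian positive definite matrix $R_U$, these spaces carry the norms

$$\|x\|_U^2=x^{\mathrm H}R_Ux,\qquad \|y\|_{U'}=\|R_U^{-1}y\|_U.$$

The $U$-orthogonal projection onto a subspace $W$ is denoted by $P_W$.

### 2.1 Random sketching

For $\Theta\in\mathbb K^{k\times n}$, the sketched dual norm is $\|y\|_{U'}^\Theta=\|\Theta R_U^{-1}y\|$. Throughout, $0<\varepsilon<1$ and $0<\delta<1$.

**Definition 2.1.** The matrix $\Theta$ is an *$\varepsilon$-embedding* for a subspace $V\subseteq U$ if

$$(1-\varepsilon)\|x\|_U^2\le\|\Theta x\|^2\le(1+\varepsilon)\|x\|_U^2\qquad\text{for all }x\in V.$$

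This is equivalent to the definition by inner products in [1], because the norm of a Hermitian operator is the largest modulus of its quadratic form on the unit sphere.

We use the same term for subspaces of the Euclidean space $\mathbb K^s$. If the columns of $F$ are an orthonormal basis of such a subspace, then $\Omega$ is an $\varepsilon$-embedding for it exactly when $\|F^{\mathrm H}\Omega^{\mathrm H}\Omega F-I\|\le\varepsilon$.

As in [1, 2], we take $\Theta=\Omega Q$, where $Q\in\mathbb K^{s\times n}$ satisfies $Q^{\mathrm H}Q=R_U$. The random matrix $\Omega\in\mathbb R^{k\times s}$ is of one of the following types.

- **Gaussian or Rademacher.** The entries of $\sqrt k\,\Omega$ are independent standard normal variables, or independent uniform signs.
- **SRHT.** Zero rows are appended to $Q$ until $s$ is a power of two, and $\Omega=k^{-1/2}\Pi H\Delta$. Here $\Delta$ is diagonal with independent uniform signs. The Walsh–Hadamard matrix $H$ has entries $\pm1$ and satisfies $H^{\mathrm T}H=sI$. The matrix $\Pi$ selects $k\le s$ rows uniformly without replacement, independently of $\Delta$.

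## 3. Sketched minimal residual approximation

### 3.1 Quasi-optimality

Let $\mathcal D_K$ be a dictionary of $K$ nonzero vectors in $U$, and let $\mathcal L_r$ be the family of subspaces spanned by $r$ of them. Fix $D\ge1$ and $\tau\ge0$. A *sketched minres approximation* is a vector $u_r(\mu)$ that lies in a member of $\mathcal L_r$ and satisfies

$$\|b(\mu)-A(\mu)u_r(\mu)\|^\Theta_{U'}\le D\min_{W\in\mathcal L_r}\min_{w\in W}\|b(\mu)-A(\mu)w\|^\Theta_{U'}+\tau\|b(\mu)\|^\Theta_{U'}. \tag{2}$$

The sketched projection onto a fixed subspace is the case $K=r$, $D=1$, $\tau=0$.

Let $\zeta(\mu)$ and $\iota(\mu)$ be the minimum and the maximum of $\|A(\mu)x\|_{U'}/\|x\|_U$ over the nonzero vectors of

$$\mathcal C(\mu)=\bigcup_{W\in\mathcal L_r}\big(\operatorname{span}\{u(\mu)\}+W\big).$$

Define $\zeta^\Theta(\mu)$ and $\iota^\Theta(\mu)$ in the same way, with $\|\cdot\|^\Theta_{U'}$ in the numerator. In [1] these four constants carry the subscript $r,K$.

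**Proposition 3.1.** *For any $\Theta$ with $\zeta^\Theta(\mu)>0$, every sketched minres approximation satisfies*

$$\|u(\mu)-u_r(\mu)\|_U\le\frac{\iota^\Theta(\mu)}{\zeta^\Theta(\mu)}\Big(D\min_{W\in\mathcal L_r}\|u(\mu)-P_Wu(\mu)\|_U+\tau\|u(\mu)\|_U\Big).$$

The sketched constants are governed by the action of $\Theta$ on the *residual spaces*

$$R(W;\mu)=R_U^{-1}\big(\operatorname{span}\{b(\mu)\}+A(\mu)W\big),\qquad W\in\mathcal L_r.$$

**Proposition 3.2.** *If $\Theta$ is an $\varepsilon$-embedding for $R(W;\mu)$ for each $W\in\mathcal L_r$, then*

$$\begin{aligned}\sqrt{1-\varepsilon}\;\zeta(\mu)&\le\zeta^\Theta(\mu)\le\sqrt{1+\varepsilon}\;\zeta(\mu),\\ \sqrt{1-\varepsilon}\;\iota(\mu)&\le\iota^\Theta(\mu)\le\sqrt{1+\varepsilon}\;\iota(\mu).\end{aligned} \tag{3}$$

### 3.2 A priori size of the sketch

Suppose that there are $N$ deterministic subspaces of $U$, of dimension at most $d$, such that every $R(W;\mu)$ with $W\in\mathcal L_r$ and $\mu\in\mathcal P$ lies in one of them. This covers the three settings of [1].

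| Setting | $d$ | $N$ |
|---|---|---|
| $\mathcal P$ is finite | $r+1$ | $\binom Kr\,\#\mathcal P$ |
| $\mathcal P$ is arbitrary, and for each $W$ all the $R(W;\mu)$ lie in one space of dimension at most $r^*$ | $r^*$ | $\binom Kr$ |
| $\mathcal P$ is a training set of $m$ points, and $\mathcal D_K$ is chosen among the $u(\mu)$ by any rule, possibly depending on $\Theta$ | $r+1$ | $\binom mr\,m$ |

If $A(\mu)$ and $b(\mu)$ are linear combinations of $m_A$ fixed matrices and $m_b$ fixed vectors, one can take $r^*=m_Ar+m_b$.

**Theorem 3.3 (main result).** *Let $\Theta=\Omega Q$, and set $c_{\mathbb R}=2$ and $c_{\mathbb C}=4$. Assume either that $\Omega$ is Gaussian or Rademacher and*

$$k\ge7.5\,\varepsilon^{-2}\big(c_{\mathbb K}\,d+\log(N/\delta)\big), \tag{4}$$

*or that $\Omega$ is an SRHT and*

$$k\ge\frac{2}{\varepsilon^2-\varepsilon^3/3}\Big(\sqrt d+\sqrt{2\log(3sN/\delta)}\Big)^2\log(3dN/\delta). \tag{5}$$

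*Then, with probability at least $1-\delta$, the following hold for all $\mu\in\mathcal P$ simultaneously. The matrix $\Theta$ is an $\varepsilon$-embedding for every $R(W;\mu)$, and (3) is satisfied. If $\zeta(\mu)>0$, every sketched minres approximation obeys*

$$\|u(\mu)-u_r(\mu)\|_U\le\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\;\frac{\iota(\mu)}{\zeta(\mu)}\Big(D\min_{W\in\mathcal L_r}\|u(\mu)-P_Wu(\mu)\|_U+\tau\|u(\mu)\|_U\Big).$$

Both conditions are weaker than those that [1] takes from [2].

- In place of $7.5$, $2$ and $4$ in (4), the original bound has $7.87$, $6.9$ and $13.8$, and it requires $\varepsilon<0.572$.
- In place of $2\log(3sN/\delta)$ in (5), it has $8\log(6s_0N/\delta)$, where $s_0>s/2$ is the dimension before padding.

For finite $\mathcal P$, fixed $\varepsilon$ and $K\ge2$, condition (4) gives $k=\mathcal O(r\log K+\log(\#\mathcal P/\delta))$. For a fixed subspace, $r\log K$ is replaced by $r$.

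**Remark 3.4.** Any proof of Theorem 3.3 has to establish an embedding theorem. Indeed, take one parameter value, $K=r$ and $A=R_U$. Then $\zeta=\iota=1$, and (3) says exactly that $\Theta$ is an $\varepsilon$-embedding for $\operatorname{span}\{u\}+W$, which can be any subspace of dimension $r+1$.

## 4. Oblivious subspace embeddings

### 4.1 Gaussian and Rademacher matrices

The following scalar estimate serves all three distributions. Its proof is the Gaussian linearization used in [14].

**Proposition 4.1.** *Let $\xi$ be a vector of independent standard normal variables or of independent uniform signs. Let $F$ be a real or complex matrix with $d$ orthonormal columns. Then*

$$\mathbb P\big(\|F^{\mathrm H}\xi\|^2\ge(1+\eta)d\big)\le e^{-0.15\,d\eta^2}\qquad(0<\eta\le1), \tag{6}$$

$$\mathbb P\big(\|F^{\mathrm H}\xi\|\ge\sqrt d+\rho\big)\le e^{-\rho^2/2}\qquad(\rho>0). \tag{7}$$

To pass from one vector to a subspace, we use the following observation. If some vector of a real $d$-dimensional subspace is distorted by more than $\varepsilon$, then a fraction at least $2\cdot7^{-d}$ of all its directions are distorted by more than $17\varepsilon/18$. It therefore suffices to test one random direction.

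**Proposition 4.2.** *Let $V\subseteq\mathbb K^s$ have dimension $d$. If (4) holds with $N=1$, a Gaussian or Rademacher matrix $\Omega$ is an $\varepsilon$-embedding for $V$ with probability at least $1-\delta$.*

The proof takes the scalar lower tail from Achlioptas [18]. Detecting an extreme eigenvalue with a random vector is an old idea; see Dixon [19]. Related ways of replacing a supremum by an average appear in [7, 8, 20].

### 4.2 Subsampled randomized Hadamard transform

As in [9, 10], we first bound the row norms of $H\Delta F$ and then sample its rows. The first step is (7). The second rests on the next inequality.

**Proposition 4.3.** *Let $B$ be Hermitian and $\|z\|\le1$. For $t\ge0$,*

$$z^{\mathrm H}e^{B+tzz^{\mathrm H}}z\le e^t\,z^{\mathrm H}e^Bz. \tag{8}$$

*For $t\le0$ the reverse inequality holds.*

For a unit vector $z$, integrating (8) in $t$ gives the Golden–Thompson inequality for $B$ and $tzz^{\mathrm H}$. Thus (8) is a differential form of its rank-one case. We prove it by comparing a non-commutative expansion with the binomial formula, term by term. For a recent non-commutative binomial theorem on traces, see Kumar and Meka [21].

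**Proposition 4.4.** *Let $z_1,\dots,z_s$ be a uniformly random ordering of $s$ fixed vectors in the unit ball of $\mathbb K^d$. Assume that $\sum_{i=1}^sz_iz_i^{\mathrm H}=s\gamma I$ with $\gamma>0$, and put $S_k=\sum_{i=1}^kz_iz_i^{\mathrm H}$. Then, for $1\le k\le s$,*

$$\mathbb P\big(\|(k\gamma)^{-1}S_k-I\|>\varepsilon\big)\le2d\exp\big(-k\gamma(\varepsilon^2/2-\varepsilon^3/6)\big).$$

This bound is known [10, Lemma 3.4]. Our proof shows that $\varphi(t)=\mathbb E\operatorname{tr}e^{tS_k}$ satisfies $\varphi'\le k\gamma e^t\varphi$ for $t\ge0$, and the reverse inequality for $t\le0$. For scalar sums this is the size-bias method [22, 23]. Differential inequalities for $\varphi$ are used in [16], and Stein's method is combined with Stahl's theorem in [24] to bound smallest eigenvalues. What we add is that (8) carries the size-bias argument over to rank-one matrices with no loss.

**Proposition 4.5.** *Let $V\subseteq\mathbb K^s$ have dimension $d$. If (5) holds with $N=1$, an SRHT matrix $\Omega$ is an $\varepsilon$-embedding for $V$ with probability at least $1-\delta$.*

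**Remark 4.6.** The two-stage sketch $\Phi=\Gamma\Theta$, used online in [1], is covered as well. Condition on a successful $\Theta$. Apply Proposition 4.2 or 4.5, with accuracy $\varepsilon'$ and a union bound, to an independent $\Gamma$ and the spaces $\Theta R(W;\mu)$, with $\mu$ in a finite test set. On the resulting event, $\Phi$ is an $(\varepsilon+\varepsilon'+\varepsilon\varepsilon')$-embedding for these residual spaces. If this number is less than one, Propositions 3.1 and 3.2 apply to $\Phi$.

## 5. Conclusion

We have proved the quasi-optimality of sketched minres approximation from first principles, for fixed subspaces and for dictionaries, with smaller explicit sketch sizes than in [1, 2]. Beyond scalar tail bounds, the proof uses a random test vector for Gaussian and Rademacher matrices and inequality (8) for the SRHT. As in [1], the SRHT bound for dictionaries is quadratic in $r$. The present argument does not improve this order.

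## Appendix. Proofs

**Proof of Proposition 3.1.** We omit $\mu$. For any $W\in\mathcal L_r$, the vectors $u-u_r$, $u-P_Wu$ and $u$ belong to $\mathcal C$. Since $b=Au$, inequality (2) gives

$$\begin{aligned}\zeta^\Theta\|u-u_r\|_U&\le\|A(u-u_r)\|^\Theta_{U'}\le D\|A(u-P_Wu)\|^\Theta_{U'}+\tau\|Au\|^\Theta_{U'}\\&\le\iota^\Theta\big(D\|u-P_Wu\|_U+\tau\|u\|_U\big).\qquad\square\end{aligned}$$

**Proof of Proposition 3.2.** For $x\in\mathcal C(\mu)$, the vector $R_U^{-1}A(\mu)x$ lies in some $R(W;\mu)$. Hence $\|A(\mu)x\|^\Theta_{U'}$ lies between $\sqrt{1-\varepsilon}$ and $\sqrt{1+\varepsilon}$ times $\|A(\mu)x\|_{U'}$. Divide by $\|x\|_U$ and take the minimum and the maximum. $\square$

**Proof of Proposition 4.1.** Write $Z=\|F^{\mathrm H}\xi\|^2=\xi^{\mathrm T}M\xi$, where $M$ is the entrywise real part of $FF^{\mathrm H}$. The matrix $M$ is symmetric, and its eigenvalues $\lambda_i$ lie in $[0,1]$ and sum to $d$.

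Let $g\sim\mathcal N(0,M)$ be independent of $\xi$. Both laws of $\xi$ satisfy $\mathbb Ee^{y^{\mathrm T}\xi}\le e^{\|y\|^2/2}$ for real $y$; for signs this is $\cosh x\le e^{x^2/2}$. For $0\le t<1/2$ we obtain

$$\mathbb Ee^{tZ}=\mathbb Ee^{\sqrt{2t}\,g^{\mathrm T}\xi}\le\mathbb Ee^{t\|g\|^2}=\prod_i(1-2t\lambda_i)^{-1/2}\le(1-2t)^{-d/2},$$

since $1-2t\lambda\ge(1-2t)^\lambda$ for $\lambda\in[0,1]$. Markov's inequality with $1-2t=(1+\eta)^{-1}$ gives, for every $\eta>0$,

$$\mathbb P\big(Z\ge(1+\eta)d\big)\le\exp\Big(-\frac d2\big(\eta-\log(1+\eta)\big)\Big).$$

For $\eta\le1$,

$$\eta-\log(1+\eta)=\eta^2\int_0^1\frac{x\,dx}{1+\eta x}\ge(1-\log2)\,\eta^2\ge0.3\,\eta^2,$$

which proves (6). For (7), set $1+\eta=(1+a)^2$ with $a=\rho/\sqrt d$. Then $\eta-\log(1+\eta)=a^2+2(a-\log(1+a))\ge a^2$. $\square$

**Proof of Proposition 4.2.** *One vector.* For a real unit vector $y$, the variable $k\|\Omega y\|^2$ is a sum of $k$ independent copies of $Y=(\xi^{\mathrm T}y)^2$. Its upper tail is bounded by (6), applied to $I_k\otimes y$, which has $k$ orthonormal columns.

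For the lower tail, note that $\mathbb EY=1$ and $\mathbb EY^2\le3$. Thus, for $t\ge0$,

$$\mathbb Ee^{-tY}\le1-t+3t^2/2\le e^{-t+3t^2/2}.$$

Markov's inequality with $t=\eta/3$ gives $\mathbb P(\|\Omega y\|^2\le1-\eta)\le e^{-k\eta^2/6}$. Together,

$$\mathbb P\big(\big|\|\Omega y\|^2-1\big|\ge\eta\big)\le2e^{-0.15\,k\eta^2}\qquad(0<\eta\le1). \tag{9}$$

*A real subspace.* Let the columns of $F$ be an orthonormal basis of $V$, and put $G=F^{\mathrm T}\Omega^{\mathrm T}\Omega F-I$. Independently of $\Omega$, draw $x$ uniformly from the ball of radius $7$ about the origin of $\mathbb R^d$.

Fix $\Omega$ with $\|G\|>\varepsilon$, and let $v$ be a unit eigenvector of $G$ whose eigenvalue has modulus $\|G\|$. With probability $2\cdot7^{-d}$, the point $x$ lies within distance $1$ of $6v$ or of $-6v$. Its angle $\theta$ with the line $\mathbb Rv$ then satisfies $\sin\theta\le1/6$. Since $G$ preserves $\mathbb Rv$ and its orthogonal complement,

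$$|x^{\mathrm T}Gx|\ge\|G\|(\cos^2\theta-\sin^2\theta)\|x\|^2\ge\tfrac{17}{18}\,\varepsilon\|x\|^2.$$

By Fubini's theorem and (9) with $y=Fx/\|x\|$,

$$2\cdot7^{-d}\;\mathbb P(\|G\|>\varepsilon)\le\mathbb P\big(|x^{\mathrm T}Gx|\ge\tfrac{17}{18}\varepsilon\|x\|^2\big)\le2e^{-0.15\,(17/18)^2k\varepsilon^2}.$$

Since $\log7<2$ and $0.15\,(17/18)^2>1/7.5$, we get $\mathbb P(\|G\|>\varepsilon)\le e^{2d-k\varepsilon^2/7.5}\le\delta$.

*A complex subspace.* The real and imaginary parts of the vectors of $V$ lie in a real subspace of dimension at most $2d$. Apply the real case to this subspace, and use $\|\Omega y\|^2=\|\Omega\operatorname{Re}y\|^2+\|\Omega\operatorname{Im}y\|^2$. $\square$

**Proof of Proposition 4.3.** Let $t\ge0$ and $z\ne0$. We may assume that $\|z\|=1$, since normalizing $z$ replaces $t$ by $t\|z\|^2\le t$. We may also assume that $B$ is positive semi-definite, since adding $cI$ to $B$ multiplies both sides by $e^c$. By the spectral theorem, there is then a random variable $X\ge0$ with finitely many values such that $z^{\mathrm H}B^az=\mathbb EX^a$ for all integers $a\ge0$.

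Expand $z^{\mathrm H}(B+tzz^{\mathrm H})^pz$ into $2^p$ terms. Each of the $\binom pj$ terms containing $j$ factors $tzz^{\mathrm H}$ has the form

$$t^j\,(\mathbb EX^{a_0})\cdots(\mathbb EX^{a_j}),\qquad a_0+\dots+a_j=p-j.$$

Jensen's inequality gives $\mathbb EX^a\le(\mathbb EX^q)^{a/q}$ for $0<a\le q$, so this term is at most $t^j\,\mathbb EX^{p-j}$. Therefore

$$z^{\mathrm H}(B+tzz^{\mathrm H})^pz\le\mathbb E(X+t)^p.$$

Dividing by $p!$ and summing over $p\ge0$ gives (8). For $t\le0$, apply (8) with $B+tzz^{\mathrm H}$ and $-t$ in place of $B$ and $t$. $\square$

**Proof of Proposition 4.4.** With $S_0=0$, put

$$\varphi_j(t)=\mathbb E\operatorname{tr}e^{tS_j},\qquad\psi(t)=\mathbb E\,z_k^{\mathrm H}e^{tS_{k-1}}z_k.$$

Then $\varphi_j'(t)=\mathbb E\operatorname{tr}(S_je^{tS_j})=\sum_{i\le j}\mathbb E\,z_i^{\mathrm H}e^{tS_j}z_i$. We claim that

$$\varphi_k'(t)\le ke^t\,\psi(t)\le k\gamma e^t\,\varphi_{k-1}(t)\le k\gamma e^t\,\varphi_k(t)\qquad(t\ge0), \tag{10}$$

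and that all three inequalities are reversed for $t\le0$.

*First inequality.* By symmetry among $z_1,\dots,z_k$, we have $\varphi_k'(t)=k\,\mathbb E\,z_k^{\mathrm H}e^{tS_k}z_k$. Apply Proposition 4.3 with $B=tS_{k-1}$ and $z=z_k$.

*Second inequality.* The hypothesis $\sum_iz_iz_i^{\mathrm H}=s\gamma I$ and symmetry among $z_k,\dots,z_s$ give

$$s\gamma\,\varphi_{k-1}=\sum_{i=1}^s\mathbb E\,z_i^{\mathrm H}e^{tS_{k-1}}z_i=\varphi_{k-1}'+(s-k+1)\,\psi.$$

The function $\varphi_{k-1}$ is a positive combination of exponentials, so $\log\varphi_{k-1}$ is convex by the Cauchy–Schwarz inequality. Its slope at $0$ is $d^{-1}\,\mathbb E\operatorname{tr}S_{k-1}=(k-1)\gamma$. For $t\ge0$ we thus have $\varphi_{k-1}'\ge(k-1)\gamma\,\varphi_{k-1}$, and the identity yields $\psi\le\gamma\,\varphi_{k-1}$. Both inequalities are reversed for $t\le0$.

*Third inequality.* The difference $S_k-S_{k-1}$ is positive semi-definite. By the min-max theorem, each ordered eigenvalue of $S_k$ is at least the corresponding eigenvalue of $S_{k-1}$. This proves the claim for both signs of $t$.

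Divide (10) by $\varphi_k$ and integrate from $0$ to $t$. Since $\varphi_k(0)=d$, we obtain

$$\varphi_k(t)\le d\exp\big(k\gamma(e^t-1)\big)\qquad\text{for all }t\in\mathbb R.$$

Let $x=\pm\varepsilon$ and $t=\log(1+x)$. Suppose that $S_k$ has an eigenvalue above $(1+\varepsilon)k\gamma$ in the case $x=\varepsilon$, or below $(1-\varepsilon)k\gamma$ in the case $x=-\varepsilon$. Then $\operatorname{tr}e^{tS_k}\ge e^{t(1+x)k\gamma}$. By Markov's inequality, this has probability at most $d\,e^{-k\gamma h(x)}$, where $h(x)=(1+x)\log(1+x)-x$.

Finally, $h(0)=h'(0)=0$ and $h''(x)=(1+x)^{-1}\ge1-x$ on $(-1,1)$, so $h(x)\ge x^2/2-x^3/6$ there. In particular $h(\pm\varepsilon)\ge\varepsilon^2/2-\varepsilon^3/6$. Adding the two probabilities gives the result. $\square$

**Proof of Proposition 4.5.** Let the columns of $F$ be an orthonormal basis of $V$, and let $h_i^{\mathrm T}$ be the rows of $H$. The rows of $H\Delta F$ are $y_i^{\mathrm H}$, where $y_i=F^{\mathrm H}\Delta h_i$. They satisfy $\sum_iy_iy_i^{\mathrm H}=sI$.

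Each $\Delta h_i$ is a vector of independent uniform signs. By (7) and a union bound over $i$,

$$\max_i\|y_i\|^2\le L:=\Big(\sqrt d+\sqrt{2\log(3s/\delta)}\Big)^2$$

with probability at least $1-\delta/3$.

Fix such a $\Delta$, and apply Proposition 4.4 to the vectors $y_i/\sqrt L$, with $\gamma=1/L$. The matrix $F^{\mathrm H}\Omega^{\mathrm H}\Omega F$ is distributed as $(k\gamma)^{-1}S_k$. By (5), its distance from $I$ exceeds $\varepsilon$ with probability at most $2d\,e^{-\log(3d/\delta)}=2\delta/3$. $\square$

**Proof of Theorem 3.3.** Let $V_1,\dots,V_N$ be the subspaces of Section 3.2. Since $\|Qx\|=\|x\|_U$, the matrix $\Theta$ is an $\varepsilon$-embedding for $V_i$ whenever $\Omega$ is one for $QV_i$.

The right-hand sides of (4) and (5) increase with $d$. Hence Proposition 4.2 or 4.5 applies to each $QV_i$, with $\delta/N$ in place of $\delta$. With probability at least $1-\delta$, the matrix $\Theta$ is therefore an $\varepsilon$-embedding for all the $V_i$, and so for all the residual spaces. On this event, Proposition 3.2 gives (3), and Proposition 3.1 gives the error bound. $\square$
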